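\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}[1]{X^{(#1)}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}

\begin{document}

\title{Attainable efficiency bounds for seemingly unrelated conditional moment
restrictions with unknown functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact local minimax variance in systems of conditional moment
restrictions with different conditioning variables and several unknown
functions. The arguments of the functions may overlap and may be endogenous.
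Only the unknown functions are required to be H\"older smooth over the model.
The minimax variance is the GMM bound for the moments from which the functions
can be algebraically eliminated at a certain set of orders. This set contains
every mixed order whose total smoothness per dimension is below one half. It
then grows by contagion: eliminating one function can force the elimination of
another, however smooth. The lower bound requires no identification of the
functions, and it is attained under a spanning condition that we verify for
three classes of systems. We also disprove a conjecture of Hristache and
Patilea. Applications concern seemingly unrelated regressions, instrumental
variables and missing regressors.
\end{abstract}

\section{The model}

Many statistical and econometric models are systems of conditional moment
equations containing unknown functions. Examples are partially linear
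simultaneous equations, multi-step models with nonparametric first steps, and
regressions with an unknown probability of missingness. In all of them the
conditioning variables change from one equation to the next.

We observe $n$ independent copies of $Z=(W,V)$, where $W$ takes values in a unit
cube and $V$ is any random vector. Let $W_1,\dots,W_L$ be subvectors of $W$ of
dimensions $d_l\ge1$, and let $\X1,\dots,\X J$ be subvectors of $Z$, possibly
empty. No relation between these subvectors is assumed. The model is
\begin{equation}\label{model}
E\big[g_j\big(Z,\theta,h_1(W_1),\dots,h_L(W_L)\big)\mid \X j\big]=0,
\qquad j=1,\dots,J,
\end{equation}
where the $g_j$ are known vector functions, $\theta\in\mathbb R^d$, and $h_l$ is
an unknown real function of H\"older smoothness $s_l>0$. We write
\[
\gamma_l=s_l/d_l,\qquad B_j=\{l:\ W_l\text{ is a subvector of }\X j\}.
\]
Thus $B_j$ lists the functions whose argument is exogenous in equation $j$.

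Without unknown functions, the information on $\theta$ was found by Chamberlain
(1987) for $J=1$. For general $J$, Hristache and Patilea (2011) showed that it is
the limit of the information in models with finitely many unconditional moments.
With unknown functions, information bounds are given by Chamberlain (1992) and
Ai and Chen (2003) for one conditioning vector, by Ai and Chen (2012) for nested
ones, and by Ackerberg, Chen, Hahn and Liao (2014) for two-step models; see also
Chen and Santos (2018). Hristache and Patilea (2011, Remark 2) conjectured that
their limit formula remains valid with unknown functions. Remark \ref{false}
below shows that it does not.

The question behind the conjecture is how precisely $\theta$ can be estimated in
(\ref{model}). The information bound does not settle this, because it may be
unattainable (Ritov and Bickel, 1990; Robins and Ritov, 1997). Smoothness
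thresholds and minimax rates are known for particular functionals; see Robins,
Tchetgen Tchetgen, Li and van der Vaart (2009), Shen, Gao, Witten and Han
(2020), and Aronow and Lopatto (2026). Another line of work builds moments that
are insensitive to nuisance parameters, either exactly (Bonhomme, 2012) or to a
chosen order (Mackey, Syrgkanis and Zadik, 2018; Bonhomme, Jochmans and Weidner,
2026; Bonhomme, Jochmans, Newey and Weidner, 2026). Escanciano and Terschuur
(2026) minimize the variance among second-order orthogonal moments. These
results do not say which insensitivity an arbitrary estimator must pay for in a
system like (\ref{model}).

We answer this question with the exact constant. Three rules determine which
moments can be used.
\begin{enumerate}
\item A perturbation $u$ of the values of the functions must cancel from the
moment, observation by observation, at every mixed order $\alpha$ with
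$\sum_l\alpha_l\gamma_l<1/2$.
\item To achieve this cancellation, the instrument of equation $j$ may depend on
$u_l$ only if $l\in B_j$.
\item If the surviving instruments do not detect fast oscillations of some other
function, that function must be eliminated too, whatever its smoothness. This
rule is applied repeatedly.
\end{enumerate}
The minimax variance is the GMM bound for the orthogonal moments that remain.
The last two rules are where the pattern of conditioning variables enters.

Section \ref{main} states the theorem and proves the lower bound. Section
\ref{est} constructs the estimator, and Section \ref{appl} treats three
examples. The Appendix contains two auxiliary proofs and verifies the spanning
condition.

\section{The main results}\label{main}

Fix a triple $(P_0,\theta_0,h_0)$ satisfying (\ref{model}), called the centre.
Replacing $g_j(z,\theta,y)$ by $g_j(z,\theta_0+\theta,h_0(w)+y)$, we take
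$\theta_0=0$ and $h_0=0$. The argument $(\theta,y)$ ranges over a small cube
around the origin, and equals zero when omitted. We stack the $g_j$ into $g$,
write $\partial_l=\partial/\partial y_l$, and use $E_0$ and $\|\cdot\|$ for the
expectation and the $L^2$ norm under $P_0$. The Taylor coefficient of $u^\alpha$
at $u=0$ is denoted by $[u^\alpha]$, and $e_l$ is the $l$th unit multi-index.
The vector $u_{B_j}$ is $u$ with the coordinates outside $B_j$ set to zero.

A measurable function is \emph{smooth} if it is infinitely differentiable in all
its arguments except $v$, and it and each of its derivatives are bounded.

\begin{description}
\item[Assumption R.] The $g_j$ are smooth. The law $P_0$ has a smooth density,
bounded away from zero, with respect to the product of Lebesgue measure and the
law of $V$.
\item[Assumption T.] There are smooth vector functions $b_j(z,\theta,y)$ such
that, at every $(\theta,y)$,
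\[
E_0[g_jb_j'\mid\X j]=\mathrm{Id},\qquad
E_0[g_ib_j'\mid W,\X i,\X j]=0\quad(i\ne j).
\]
\end{description}
Under R, conditioning on a subvector of $Z$ preserves smoothness. Assumption T
adapts a device of Hristache and Patilea (2011). It holds if
$E_0[gg'\mid W,\X1,\dots,\X J]$ has a bounded inverse: take for $b$ the product
of that inverse with $g$.

Fix any $M>0$. Let $\mathcal P_\eta$ be the set of triples $(P,\theta,h)$ that
satisfy (\ref{model}) and
\[
\|dP/dP_0-1\|_\infty\le\eta,\quad|\theta|\le\eta,\quad
\|h_l\|_\infty\le\eta,\quad\|h_l\|_{C^{s_l}}\le M\quad(1\le l\le L).
\]
Only the centre is smooth. Elsewhere in $\mathcal P_\eta$ the density and the
optimal instruments may be arbitrarily rough. For $c\in\mathbb R^d$ define
\[
\underline R(c)=\lim_{\eta\downarrow0}\ \liminf_{n\to\infty}\
\inf_{\widehat\theta}\ \sup_{\mathcal P_\eta}\
nE_P\{c'(\widehat\theta-\theta)\}^2,
\]
and define $\overline R(c)$ in the same way with $\limsup$.

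\subsection{A duality lemma}

Let $\A\subset\mathbb N^L$ be a finite set that contains $0$ and is closed under
decreasing coordinates. Consider polynomials
\[
a_j(\X j,u)=\sum_{\alpha\in\A}a_{j,\alpha}(\X j)\,u^\alpha
\]
with square integrable coefficients, such that $a_j$ depends on $u$ only through
$u_{B_j}$. The \emph{elimination equations} at $(\theta,y)$ are
\begin{equation}\label{E}
[u^\alpha]\ \sum_ja_j(\X j,u)'g_j(Z,\theta,y+u)=0\quad\text{a.s.},
\qquad\alpha\in\A\setminus\{0\}.
\end{equation}
Let $\N(\A)$ be the set of constant terms $a=(a_{j,0})_j$ of the solutions at
$(\theta,y)=0$. Let $\M(\A)$ be the set of $a\in\N(\A)$ that also satisfy the
usual orthogonality conditions
\begin{equation}\label{O}
E_0[a'\partial_lg\mid W_l]=0,\qquad l=1,\dots,L.
\end{equation}
The GMM information of these instruments is the matrix $I(\A)$ given by
\begin{equation}\label{info}
\dot\theta'I(\A)\dot\theta=\sup_{a\in\M(\A)}
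\big\{2E_0[a'\partial_\theta g]\dot\theta-E_0(a'g)^2\big\},
\qquad\dot\theta\in\mathbb R^d.
\end{equation}
For $\A=\{0\}$ nothing is eliminated, and we call $I(\{0\})$ the classical
information.

For $f\in L^2(P_0)$, $\alpha\ne0$ and square integrable $\dot h_l(W_l)$, define
the bounded operators
\begin{align*}
S(\dot\theta,\dot h)&=-\sum_jb_j'\,E_0\Big[\partial_\theta g_j\,\dot\theta
+\sum_l\partial_lg_j\,\dot h_l\ \Big|\ \X j\Big],\\
S_0f&=f-\sum_jb_j'\,E_0[g_jf\mid\X j],\\
S_\alpha f&=-[u^\alpha]\sum_jb_j(Z,0,u_{B_j})'\,E_0[g_j(Z,0,u)f\mid\X j].
\end{align*}
The first two give the ordinary scores. The third will turn out to give scores
of mixtures. The next lemma is proved in the Appendix.

\begin{lemma}\label{dual}
Under R and T, we have $\|a\|\le C\|a'g\|$ for all instruments $a$, the spaces
$\N(\A)$ and $\M(\A)$ are closed, and (\ref{info}) defines a finite quadratic
form. Moreover
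\[
\dot\theta'I(\A)\dot\theta=\inf\Big\|S(\dot\theta,\dot h)
+\sum_{\alpha\in\A}S_\alpha f_\alpha\Big\|^2,
\]
where the infimum is over smooth $\dot h_l$ and $f_\alpha$.
\end{lemma}

\begin{remark}\label{false}\rm
Hristache and Patilea take any sequence $(w_r)$ with dense span in $L^2(P_0)$.
Their conjecture is that the classical information is the limit of the
information in the models $E[E_0(w_r\mid\X j)g_j]=0$, $r\le k$, $j\le J$, with
$h$ unknown.

For a counterexample, let $W$ be uniform on $[0,1]$ and let $D,Y$ be symmetric
signs, all independent. In the model $E[Y-\theta D-h(W)\mid D,W]=0$ the
classical information is $1$. The functions $(W+2D)^r$ and $Y(W+2D)^r$,
$r\ge0$, have dense span, and the resulting instruments are polynomials
$p(W+2D)$. The map
\[
p\mapsto E_0[p(W+2D)\mid W]=\{p(W+2)+p(W-2)\}/2
\]
is injective on polynomials. So for each $k$ there is a polynomial $\dot h$ with
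$E_0[p(W+2D)\{D+\dot h(W)\}]=0$ whenever $\deg p\le k$. Then $P_0$ satisfies
these moment equations with $(\theta,h)=(t,t\dot h)$ for every $t$. The
information is therefore $0$ in every one of the unconditional models.
\end{remark}

\subsection{Efficiency bound}

We first define the set of orders to be eliminated. Start from
\[
\A_0=\{\alpha\in\mathbb N^L:\ \alpha\cdot\gamma<1/2\}.
\]
Say that $h_l$ is \emph{hidden} from $\N(\A)$ if, for every smooth $f$,
\begin{equation}\label{hidden}
\sup_{a\in\N(\A),\ \|a\|\le1}
\big|E_0\big[f\,e^{\ii N\mathbf 1'W_l}\,a'\partial_lg\big]\big|
\longrightarrow0\qquad(N\to\infty).
\end{equation}
An equation with $l\notin B_j$ contributes $O(1/N)$, by integration by parts in
a coordinate of $W_l$ outside $\X j$. Hence a function that is exogenous in no
equation is always hidden. More generally, by the Riemann--Lebesgue lemma, $h_l$
is hidden whenever the variables $\sum_{j:\,l\in B_j}a_j'\partial_lg_j$,
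$a\in\N(\A)$, form a finite-dimensional space.

Beginning with $\A=\A_0$, add $e_l$ to $\A$ whenever $h_l$ is hidden from
$\N(\A)$, and repeat. Each addition shrinks $\N(\A)$, so the final set $\A^*$
does not depend on the order of the additions. Put $I^*=I(\A^*)$.

The upper bound needs two more notions. We say that $h_1,\dots,h_{L_1}$, after
relabelling, \emph{have first steps} if for each $l\le L_1$ there is a moment
\[
\rho_l(Z,\theta,y)=\sum_{j:\,l\in B_j}m_{lj}(\X j)'g_j(Z,\theta,y),
\qquad E_0[\partial_l\rho_l\mid W_l]=1,
\]
with bounded $m_{lj}$, which depends on $y$ only through $y_l$ and those
$y_{l'}$, $l'<l$, with $\gamma_{l'}\ge\min(\gamma_l,1/2)$. Any
$0\le L_1\le L$ is allowed.

An instrument $a$ is \emph{feasible} if the equations (\ref{E}) for $\A_0$ have
a solution $a_j(\X j,u;\theta,y)$ at every $(\theta,y)$ near $0$, with the
following properties.
\begin{itemize}
\item It depends on $y$ only through $y_{B_j}$, and $a_j(\X j,0;0,0)=a_j$.
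\item Its coefficients are $C^\infty$ in $(\theta,y)$, and they and each of
their derivatives have a square integrable envelope.
\item The following moment depends on $y$ only through $y_1,\dots,y_{L_1}$:
\begin{equation}\label{phi}
\phi(Z,\theta,y)=\sum_ja_j(\X j,0;\theta,y)'g_j(Z,\theta,y).
\end{equation}
\end{itemize}

\begin{description}
\item[Assumption SP.] The feasible elements of $\M(\A^*)$ are dense in it.
\end{description}

\begin{theorem}\label{thm}
Suppose that R and T hold.
\begin{enumerate}
\item[(i)] For every $c$,
$\underline R(c)\ge\sup_{\dot\theta}\{2c'\dot\theta-\dot\theta'I^*\dot\theta\}$.
In particular, $\underline R(c)=\infty$ if $c$ is not in the range of $I^*$.
\item[(ii)] Suppose also that SP holds, that $I^*$ is nonsingular, and that
$\alpha\cdot\gamma\ne1/2$ for all $\alpha\in\mathbb N^L$. Then, for every $c$,
\[
\underline R(c)=\overline R(c)=c'(I^*)^{-1}c.
\]
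\end{enumerate}
\end{theorem}

The following sufficient conditions for SP are established in the Appendix.

\begin{proposition}\label{suff}
Under R and T, Assumption SP holds in each of these cases.
\begin{enumerate}
\item[(a)] All the functions have first steps and all $\gamma_l>1/2$. Then
$I^*$ is the classical information.
\item[(b)] The function $g$ is affine in $(\theta,y)$, the matrix
$\Var_0(g\mid\X1,\dots,\X J,\partial_yg)$ is a.s.\ nonsingular, and the $h_l$
with $e_l\notin\A^*$ have first steps. For such $g$,
$\N(\A)=\{a:\ a'\partial_lg=0\text{ whenever }e_l\in\A\}$.
\item[(c)] All the functions have first steps and are exogenous in all
equations, and the following constant rank condition holds. If
$\Lambda_{\theta,y}$ maps the coefficients $(a_{j,\alpha})$ to the left sides of
(\ref{E}) for $\A_0$, the nonzero spectrum of
$\Lambda_{\theta,y}^*\Lambda_{\theta,y}$ is bounded away from zero, uniformly
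for $(\theta,y)$ near $0$.
\end{enumerate}
\end{proposition}

We use two standard inequalities. The Efron--Stein inequality (Steele, 1986)
says that a function $U$ of independent variables satisfies
$\Var\,U\le\frac12\sum_iE(\Delta_iU)^2$. Here $\Delta_iU$ is the change in $U$
when the $i$th variable is replaced by an independent copy. The van Trees
inequality (Gill and Levit, 1995), with a squared cosine prior, concerns a
smooth family indexed by $t\in[-t_0,t_0]$ with Fisher information at most
$\mathcal I$. It says that every estimator of $t$ has maximal quadratic risk at
least $(\mathcal I+\pi^2/t_0^2)^{-1}$.

The proof of (i) perturbs the density and the unknown functions together on
small cells, as do Robins et al.\ (2009) and Kennedy, Balakrishnan, Robins and
Wasserman (2024). It splits the sample into connected components, as do Shen et
al.\ (2020). To handle all mixed orders and all overlaps at once, we encode
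$\theta$ in a relative phase between several oscillations. A rotation symmetry
then cancels every term through which a cluster of observations could reveal
too much.

\medskip
\begin{proof}[Proof of Theorem \ref{thm}(i)]
Steps 1 to 4 prove the bound with $I(\A_0)$ in place of $I^*$. Step 5 passes to
$\A^*$.

\smallskip\noindent\emph{Step 1: a random submodel.}
Fix $\dot\theta$, smooth $\dot h_l$ and smooth $f_\alpha$, $\alpha\in\A_0$, and
set $s=S(\dot\theta,\dot h)+\sum_\alpha S_\alpha f_\alpha$. Fix also a small
$\kappa>0$, a large $t_0$, and a smooth $1$-periodic function
$\chi:\mathbb R\to[0,1]$ that vanishes near the integers. Below, a double index
$l\alpha$ ranges over the pairs with $\alpha\in\A_0$ and $\alpha_l>0$.

Choose $\tau\in(0,1)$ with $(1+2\tau)\alpha\cdot\gamma<1/2$ on $\A_0$. Let $k_l$
and $\xi_{l\alpha}$ be the integer parts of pairwise distinct powers of $n$,
such that for large $n$
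\[
n^{1+\tau}\le k_l^{d_l}<\xi_{l\alpha}^{d_l}\le n^{1+2\tau}.
\]
Cut $[0,1]^{d_l}$ into cubes $Q$ of side $1/k_l$. Let $\varphi_l(w)$ be the
product of the $\chi(k_lx)$ over the coordinates $x$ of $w_l$. For independent
uniform angles $\lambda=(\lambda_{l\alpha Q})$, put
\[
\Omega^\lambda_{l\alpha}(w)=\varphi_l(w)
\exp\big(\ii\lambda_{l\alpha Q}+\ii\xi_{l\alpha}\mathbf 1'w_l\big),
\qquad w_l\in Q.
\]
For a complex array $\Omega=(\Omega_{l\alpha})$ write
$\Omega^{[\alpha]}=\prod_l\Omega_{l\alpha}^{\alpha_l}$. Given a small real
$\epsilon$ and a small complex array $\zeta$, define
\[
\theta=\epsilon\dot\theta,\qquad
y_l=\epsilon\dot h_l+2\re\sum_\alpha\zeta_{l\alpha}\Omega_{l\alpha},\qquad
r=1+\epsilon f_0+\kappa\sum_{\alpha\ne0}f_\alpha\re\Omega^{[\alpha]}.
\]
Substituting $\Omega=\Omega^\lambda(w)$ turns $y_l$ into a function $h_l(w_l)$.
With $g_j$ and $b_j$ evaluated at $(\theta,h)$, let
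\begin{equation}\label{q}
q=r-\sum_jb_j'\,\big(E_0[g_jb_j'\mid\X j]\big)^{-1}E_0[g_jr\mid\X j],
\qquad p=q/E_0q.
\end{equation}
By T, the inverted matrices are close to the identity and
$E_0[g_iq\mid\X i]=0$ for every $i$. So the law $p\,dP_0$ satisfies
(\ref{model}) exactly.

For $|t|\le t_0$ take
\[
\epsilon=\frac t{\sqrt n},\qquad
\zeta_{l\alpha}=\Big(\frac{2t_0}{\kappa\sqrt n}\Big)^{\gamma_l/(\alpha\cdot\gamma)}
\exp\Big(\frac{\ii}{|\alpha|}\arccos\frac t{2t_0}\Big),
\]
and call the resulting density $p_{t,\lambda}$. The moduli $|\zeta_{l\alpha}|$
do not depend on $t$, and
\begin{equation}\label{zeta}
|\zeta^{[\alpha]}|=O(n^{-1/2}),\qquad\re\zeta^{[\alpha]}=t/(\kappa\sqrt n).
\end{equation}
Since $\|\Omega^\lambda_{l\alpha}\|_{C^{s_l}}\le Cn^{(1+2\tau)\gamma_l}$, the
choice of $\tau$ gives $\|h_l\|_{C^{s_l}}\to0$. Also
$\|p_{t,\lambda}-1\|_\infty\le C_1\kappa+o(1)$, with $C_1$ independent of
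$\kappa$. For small $\kappa$ and large $n$, all these triples belong to
$\mathcal P_\eta$.

\smallskip\noindent\emph{Step 2: localization.}
The conditional expectations in (\ref{q}) involve the angles of many cubes. We
show that this dependence is negligible. Call $G(z,\Omega)$ \emph{tame} if it is
a smooth function of $z$, of $\Omega$ in the closed unit polydisc, and of the
numbers $\chi(k_lx)$, with bounds uniform in $n$.

For a subvector $X$ of $Z$, define $\mathbb E_XG$ as follows. If $W_l$ is a
subvector of $X$, keep the $\Omega_{l\alpha}$ as free arguments. Otherwise put
$\Omega_{l\alpha}=\varphi_l(W)e^{\ii\omega_{l\alpha}}$ and average over
independent uniform angles $\omega_{l\alpha}$. Then apply $E_0[\,\cdot\mid X]$.
The result is tame. The next lemma is proved in the Appendix.

\begin{lemma}\label{avg}
For tame $G$ and every $K$, uniformly in $X$ and $\lambda$,
\[
E_0[G(Z,\Omega^\lambda(W))\mid X]=(\mathbb E_XG)(X,\Omega^\lambda(W))+O(n^{-K}).
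\]
The constant depends on $G$ only through bounds on its derivatives.
\end{lemma}

Define $\bar q(z,\Omega)$ and $\bar p(z,\Omega)$ by (\ref{q}), with
$\mathbb E_{\X j}$ in place of $E_0[\,\cdot\mid\X j]$ and
$\mathbb E_\emptyset$ in place of $E_0$. Apply Lemma \ref{avg} to $g_jb_j'$ and
$g_jr$, then to $\bar q$, and also to their derivatives in $(\epsilon,\zeta)$.
This gives
\begin{equation}\label{local}
p_{t,\lambda}(z)=\bar p(z,\Omega^\lambda(w))+O(n^{-K})
\end{equation}
uniformly, for every $K$, and the same holds for the derivatives in $t$.

\smallskip\noindent\emph{Step 3: the rotation symmetry.}
For a fixed number $m$ of points, let
\[
H(z_1,\dots,z_m)=E_\lambda\prod_{i\le m}\bar p(z_i,\Omega^\lambda(w_i)).
\]
This is bounded away from zero, and its derivatives in $(\epsilon,\zeta)$ are
bounded uniformly in $n$ and in the points.

Take angles with $\sum_l\alpha_l\omega_{l\alpha}\in2\pi\mathbb Z$ for each
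$\alpha$. Multiplying $\zeta_{l\alpha}$ by $e^{\ii\omega_{l\alpha}}$ and
$\Omega_{l\alpha}$ by $e^{-\ii\omega_{l\alpha}}$ leaves $y$ and $r$ unchanged,
and hence also $\bar q$ and $\bar p$. The law of the field $\Omega^\lambda$ is
invariant under this rotation. So $H$ is invariant under the rotation of $\zeta$
alone. It follows that the Taylor expansion of $H$ at $\zeta=0$ contains a
monomial $\zeta^\beta\bar\zeta^{\beta'}$ only if
\[
\beta_{l\alpha}-\beta'_{l\alpha}=\nu_\alpha\alpha_l
\quad\text{for some integers }\nu_\alpha.
\]
If all $\nu_\alpha$ vanish, the monomial does not depend on $t$. Otherwise it is
divisible by some $\zeta^{[\alpha]}$ or by its conjugate. By (\ref{zeta}), its
derivative in $t$ is then $O(n^{-1/2})$, and is $o(n^{-1/2})$ if the monomial
has any further factor. Since $|\zeta|$ is bounded by a negative power of $n$, a
Taylor remainder of high order is negligible. Therefore
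\begin{equation}\label{cluster}
|\partial_t\log H(z_1,\dots,z_m)|\le C_m\,n^{-1/2}.
\end{equation}

For $m=1$ we need the leading term. At $(\epsilon,\zeta)=0$, the average
$E_\lambda\bar q$ equals $1$, and its derivative in $\epsilon$ is
$S(\dot\theta,\dot h)+S_0f_0$. To find its coefficient of $\zeta^{[\alpha]}$,
set $\epsilon$, $\bar\zeta$ and all $\zeta_{l\alpha'}$ with $\alpha'\ne\alpha$
to zero in the formal Taylor series. Then
$y_l=\zeta_{l\alpha}\Omega_{l\alpha}$, and we have the following.
\begin{itemize}
\item In $\mathbb E_{\X j}[g_jb_j']$, averaging removes all positive powers of
$y_l$, $l\notin B_j$. By T, what remains is the identity.
\item In the outer factor $b_j$, the average over $\lambda$ removes the same
powers.
\item The monomial $\zeta^{[\alpha]}$ comes with the factor
$\Omega^{[\alpha]}$. This survives averaging only against the term
$\frac\kappa2f_\alpha\overline{\Omega^{[\alpha]}}$ of $r$.
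\end{itemize}
Thus the coefficient is the real number
$\frac\kappa2S_\alpha(\varphi^{2\alpha}f_\alpha)(z)$, where
$\varphi^{2\alpha}=\prod_l\varphi_l^{2\alpha_l}$. By (\ref{zeta}), uniformly in
$z$ and $t$,
\begin{equation}\label{single}
\sqrt n\,\partial_t\log H(z)=s_n(z)-E_0s_n+o(1),\qquad
s_n=S(\dot\theta,\dot h)+\sum_{\alpha\in\A_0}S_\alpha(\varphi^{2\alpha}f_\alpha).
\end{equation}
Moreover $\|s_n-s\|^2\le C\,\mathrm{Leb}\{x\in[0,1]:\chi(x)\ne1\}$, with $C$
independent of $\chi$ and $n$.

\smallskip\noindent\emph{Step 4: the information in the mixture.}
Let $U=\partial_t\log E_\lambda\prod_{i\le n}p_{t,\lambda}(Z_i)$. Then
$|U|\le Cn$, and the Fisher information of the mixture is $\Var\,U$.

Link two observations if, for some $l$, their values of $W_l$ lie in the same
cube. Distinct connected components involve distinct angles. By (\ref{local}),
$U$ is therefore the sum of $\partial_t\log H$ over the components, up to
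$O(n^{-K})$ for any $K$. Under any product of laws with densities at most $2$
relative to $P_0$, counting spanning trees bounds the probability of a component
with more than $m$ points by $Cn^{m+1}n^{-(1+\tau)m}$. Fix $m$ so that this is
$O(n^{-10})$. By (\ref{cluster}), if two samples differ in one observation and
neither has such a component, their values of $U$ differ by $O(n^{-1/2})$.

Given $\lambda$, an observation and its independent copy are both isolated with
probability $1-O(n^{-\tau})$. The Efron--Stein inequality and (\ref{single})
give
\[
\Var(U\mid\lambda)\le(1+C_1\kappa)\|s_n\|^2+o(1).
\]
By (\ref{local}), changing one angle $\lambda_{l\alpha Q}$ moves the law of one
observation by $O(k_l^{-d_l})$ in total variation. Switch the observations to
the new law one at a time, using maximal couplings. This shows that
$E(U\mid\lambda)$ moves by $O(n^{1/2}k_l^{-d_l})$. The Efron--Stein inequality
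in $\lambda$ now yields
\[
\Var\,E(U\mid\lambda)\le C\sum_lk_l^{d_l}\cdot n\,k_l^{-2d_l}=O(n^{-\tau}).
\]
Hence $\Var\,U\le(1+C_1\kappa)\|s_n\|^2+o(1)$, uniformly in $t$.

Since $\sqrt n\,c'\theta=t\,c'\dot\theta$, the van Trees inequality bounds the
normalized minimax risk over $\mathcal P_\eta$ from below by
\[
\frac{(c'\dot\theta)^2}{(1+C_1\kappa)\|s_n\|^2+\pi^2/t_0^2+o(1)}.
\]
Let $n\to\infty$, and then let $\kappa\to0$, $t_0\to\infty$ and $\chi\to1$. Use
$x^2/y\ge2x-y$ and minimize $\|s\|$ by Lemma \ref{dual}. For $\A=\A_0$ we obtain
\begin{equation}\label{lb}
\underline R(c)\ge2c'\dot\theta-\dot\theta'I(\A)\dot\theta.
\end{equation}

\smallskip\noindent\emph{Step 5: contagion.}
Call a law \emph{admissible} if it satisfies (\ref{model}) with $(\theta,h)=0$
and has a smooth density $p$ relative to $P_0$ that is bounded away from zero.
Such a law satisfies R, and satisfies T with the functions
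$b_jE_0[p\mid\X j]/p$. The spaces $\N(\A)$ and property (\ref{hidden}) are the
same at all admissible laws. Suppose that (\ref{lb}) holds for $\A$ at every
admissible law, that $e_l\notin\A$, and that $h_l$ is hidden from $\N(\A)$. It
suffices to deduce (\ref{lb}) for $\A\cup\{e_l\}$ at an arbitrary admissible
law, which we rename $P_0$.

Let $\Pi f=f-\sum_{j:\,l\in B_j}b_j'E_0[g_jf\mid\X j]$. Let $f_1,f_2,\dots$ be
the images under $\Pi$ of a sequence of smooth functions dense in $L^2(P_0)$.
For fixed $m$ and small $\kappa$, put
\[
r=1+\kappa\sum_{i\le m}f_i\cos(iN\mathbf 1'W_l),\qquad p=S_0r/E_0S_0r.
\]
Then $E_0[g_jr\mid\X j]$ vanishes if $l\in B_j$ and is uniformly $O(1/N)$
otherwise. So for large $N$ the density $p$ is admissible, and
$\|p-r\|_\infty\to0$.

If $a\in\N(\A)$ satisfies (\ref{O}) under $p$, then
$E_0[p\cos(iN\mathbf 1'W_l)\,a'\partial_lg]=0$. Replace $p$ by $r$ and expand
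the products of cosines. The only term that does not oscillate is
$\frac\kappa2E_0[f_i\,a'\partial_lg]$, and (\ref{hidden}) controls the others.
Choosing first $\kappa$ and then $N$, we obtain admissible laws $P_m$ with
$\|dP_m/dP_0-1\|_\infty\to0$ and
\begin{equation}\label{almost}
|E_0[f_i\,a'\partial_lg]|\le\|a\|/m,\qquad i\le m,\quad a\in\M_{P_m}(\A).
\end{equation}

Let $a_m$ attain the supremum (\ref{info}) at $P_m$. By Lemma \ref{dual} the
sequence is bounded. Every weak limit point $a$ lies in $\M(\A)$, and by
(\ref{almost}) the variable $a'\partial_lg$ is orthogonal to the range of $\Pi$.
This means that
\[
a'\partial_lg=\sum_{j:\,l\in B_j}E_0[b_j\,a'\partial_lg\mid\X j]'g_j,
\]
which is equation (\ref{E}) for $\alpha=e_l$. So $a\in\M(\A\cup\{e_l\})$. The
objective in (\ref{info}) is weakly upper semicontinuous, and therefore
\[
\limsup_m\ \dot\theta'I_{P_m}(\A)\dot\theta\le
\dot\theta'I(\A\cup\{e_l\})\dot\theta.
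\]
Finally, each $\mathcal P_\eta$ contains a neighbourhood of $P_m$ for large $m$,
so $\underline R(c)\ge\limsup_m\underline R_{P_m}(c)$. This gives (\ref{lb}) for
$\A\cup\{e_l\}$, and by induction for $\A^*$.
\end{proof}

\begin{remark}\rm
Some condition like SP is needed in (ii), to exclude cancellations that occur
only at the centre. Let $Y_1,Y_2$ be independent signs, independent of $W$, in
the model $E[Y_1\mid W]=h$, $E[Y_2\mid W]=\theta+h^3$, with $1/6<\gamma<1/4$.
Then $I^*=1$ at $(\theta,h)=0$. But $I^*=0$ at every small constant $h\ne0$, so
(i) applied there shows that the risk at $0$ is infinite. Part (ii) leaves open
the boundary cases $\alpha\cdot\gamma=1/2$.
\end{remark}

\section{Efficient estimation}\label{est}

This section proves Theorem \ref{thm}(ii). The estimator is built for the class
$\mathcal P_\eta$, so it may use the centre and the exponents $s_l$; we do not
address adaptation. It combines undersmoothed first steps computed on separate
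subsamples, as in Newey and Robins (2018), with the generalized jackknife of
Schucany, Gray and Owen (1971).

Stack the maximizers in (\ref{info}) for the $d$ coordinate directions. The
resulting moment has Jacobian and variance both equal to $I^*$. By SP and a
linear normalization, there is a vector $\phi$ of moments of the form
(\ref{phi}) such that
\begin{equation}\label{norm}
E_0\partial_\theta\phi=\mathrm{Id},\qquad E_0[\partial_l\phi\mid W_l]=0,
\end{equation}
and $\Sigma=E_0\phi\phi'$ is as close to $(I^*)^{-1}$ as we wish. Derivatives of
the instruments do not contribute to (\ref{norm}), because $a_j$ depends on
$y_l$ only when $l\in B_j$. It remains to show that
$\overline R(c)\le c'\Sigma c$ for $|c|=1$.

Let $\gamma^+=\min\{\alpha\cdot\gamma:\alpha\notin\A_0\}>1/2$ and
$\bar\gamma_l=\min(\gamma_l,\gamma^+)$. Choose $\tau>0$ with
$(1-\tau)\gamma^+>1/2$, and an integer $K\ge3/\tau$. Extend $\phi$ and the
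$\rho_l$ by zero outside their cube of definition. Let $A\in L^2(P_0)$ be an
envelope for the finitely many derivatives used below.

Throughout, $\eta$ is small and $n$ is large given $\eta$. Constants $C$ do not
depend on $\eta$. All bounds are uniform over $\mathcal P_\eta$ and over a trial
value $\vartheta$ with $|\vartheta|\le\eta$. The abbreviation w.h.p.\ means
outside an event whose probability is smaller than every power of $1/n$.

\subsection{Removing the nonlinear bias}

Let $\nu_1,\dots,\nu_K$ solve the Vandermonde system
$\sum_m\nu_mm^{-i}=\mathbf 1\{i=0\}$, $0\le i<K$. For a random element $\xi$,
let $\bar\xi_m$ be the average of the first $m$ of $K$ independent copies, and
put
\[
\Phi^\sharp(\xi)=\sum_{m\le K}\nu_m\Phi(\bar\xi_m).
\]

\begin{lemma}\label{jack}
Let $\xi$ take values in a separable Banach space and be bounded by a power of
$n$. Suppose that $\|E\xi-\xi^*\|\le C/n$ and that
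$\|\xi-\xi^*\|\le Cn^{-\tau/3}$ w.h.p. Let $\Phi$ be bounded by $A$, with $K$
derivatives bounded by $A$ on a ball of fixed radius around $\xi^*$. Then
$|E\Phi^\sharp(\xi)-\Phi(\xi^*)|\le CA/n$, and
$|\Phi^\sharp(\xi)-\Phi(\xi^*)|\le CAn^{-\tau/3}$ w.h.p.
\end{lemma}

\begin{proof}
The second claim follows from $\sum\nu_m=1$. For the first, expand
$\Phi(\bar\xi_m)$ around $E\xi$ to order $K-1$. The remainder has expectation
$O(An^{-K\tau/3})$. The term of order $i\ge1$ is $m^{-i}$ times a sum over
$i$-tuples of centred copies. A tuple has mean zero if some copy occurs in it
exactly once. So the expectation of this term is a polynomial in $1/m$, of
degree less than $K$ and without constant term. The weights annihilate it.
\end{proof}

\subsection{The first steps}

Cut each $[0,1]^{d_l}$ into congruent cubes, the number of which is of order
$n^{1-\tau}$. In a sample of size $n$, w.h.p.\ every cube contains at most
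$Cn^\tau$ observations.

\begin{lemma}\label{first}
For $l\le L_1$ there are nonrandom functions $h^*_{l,\vartheta}$ and bounded
estimators $\widehat h_l$ with the following properties. The estimators use
$\vartheta$ and a bounded number of independent samples of size $n$. They are
polynomials of degree less than $s_l$ on each cube.
\begin{enumerate}
\item[(a)] $\|h^*_{l,\theta}-h_l\|_\infty\le Cn^{-(1-\tau)\bar\gamma_l}$ and
$\|h^*_{l,\vartheta}-h^*_{l,\theta}\|_\infty\le C|\vartheta-\theta|$.
\item[(b)] $\|E\widehat h_l-h^*_{l,\vartheta}\|_\infty\le C/n$, and
$\|\widehat h_l-h^*_{l,\vartheta}\|_\infty\le Cn^{-\tau/3}$ w.h.p.
\item[(c)] W.h.p., $\max_i\int|\Delta_i\widehat h_l|\le C/n$ and
$\big\|\sum_i|\Delta_i\widehat h_l|\big\|_\infty\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
We argue by induction on $l$. On a cube $Q$, let $\mathbf p$ be a basis of the
polynomials of degree less than $s_l$, orthonormal for the uniform law on $Q$.
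For $\beta$ in a ball of small fixed radius $r$, define, with a new sample,
\begin{align*}
F_Q(\beta)&=\frac{E_P\big[\mathbf 1_Q(W_l)\,\mathbf p\,
\rho_l(Z,\vartheta,h^*_{<l,\vartheta},\mathbf p'\beta)\big]}{P_0(W_l\in Q)},\\
\widehat F_Q(\beta)&=\frac{\sum_{i\le n}\big[\mathbf 1_Q\,\mathbf p\,
\rho_l^\sharp(\,\cdot\,,\vartheta,\widehat h_{<l},\mathbf p'\beta)\big](Z_i)}
{nP_0(W_l\in Q)}.
\end{align*}
Here $\sharp$ acts on the argument $\widehat h_{<l}$. We regard both maps as
elements of $C^K$ of the ball. Lemma \ref{jack}, applied to $\rho_l$ and its
derivatives in $\beta$, gives $\|E\widehat F_Q-F_Q\|_{C^K}\le C/n$. By (b) for
the earlier functions, replacing $\rho_l^\sharp$ by $\rho_l$ evaluated at
$h^*_{<l,\vartheta}$ costs $Cn^{-\tau/3}$ w.h.p. Bernstein's inequality on a
grid of mesh $1/n$ then gives
$\max_Q\|\widehat F_Q-F_Q\|_{C^K}\le Cn^{-\tau/3}$ w.h.p.

Since $E_0[\partial_l\rho_l\mid W_l]=1$ and $W_l$ has a smooth positive density
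under $P_0$, we have $DF_Q=\mathrm{Id}+O(r+\eta)+o(1)$. Also $F_Q(0)=O(\eta)$.
Choose $r$ and then $\eta$ so that $\|DF_Q-\mathrm{Id}\|_\infty\le1/4$ and
$|F_Q(0)|\le r/8$.

By the contraction principle, each $F$ with $\|DF-\mathrm{Id}\|_\infty<1/2$ and
$|F(0)|<r/4$ has a unique root $\mathcal R(F)$. It satisfies
\begin{equation}\label{root}
|\mathcal R(F)-\beta|\le2|F(\beta)|\qquad\text{for all }\beta.
\end{equation}
By the implicit function theorem, $\mathcal R$ is $K$ times differentiable on
this set, with derivatives bounded on bounded subsets. Put $\mathcal R=0$
elsewhere, and define on $Q$
\[
h^*_{l,\vartheta}=\mathbf p'\mathcal R(F_Q),\qquad
\widehat h_l=\mathbf p'\mathcal R^\sharp(\widehat F_Q).
\]
Lemma \ref{jack} gives (b).

For (a), take $\vartheta=\theta$ and apply (\ref{root}) to the coefficients
$\beta$ of a Taylor polynomial of $h_l$ on $Q$. We have
$E_P[\rho_l(Z,\theta,h)\mid W_l]=0$, and every earlier function entering
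$\rho_l$ has $\bar\gamma_{l'}\ge\bar\gamma_l$. Hence
$|F_Q(\beta)|\le Cn^{-(1-\tau)\bar\gamma_l}$. The second bound in (a) also
follows from (\ref{root}), because $F_Q$ moves by at most $C|\vartheta-\theta|$
when $\theta$ is replaced by $\vartheta$.

For (c), w.h.p.\ $|\Delta_i\widehat h_l|$ is bounded on $Q$ by $C$ times the sum
of $\|\Delta_i\widehat F_Q\|_{C^K}$ over the copies. If observation $i$ is in a
new sample, this is at most $Cn^{-\tau}$ on the cubes containing its old and new
values, and is zero elsewhere. Both bounds follow for these observations. For
any other $i$,
\[
\|\Delta_i\widehat F_Q\|_{C^K}\le Cn^{-\tau}
\sum_{i':\,W_{l,i'}\in Q}|\Delta_i\widehat h_{<l}|(Z_{i'}),
\]
where $\widehat h_{<l}$ is the copy that uses $i$. Summing over $i$ gives the
second bound by induction. Integrating over the cubes gives
$\int|\Delta_i\widehat h_l|\le Cn^{-1}\sum_{i'}|\Delta_i\widehat h_{<l}|(Z_{i'})$.
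On a cube, the supremum of the absolute value of a polynomial of bounded degree
is at most $C$ times its average. With the bound on the cube counts, the last
expression is at most $C\int|\Delta_i\widehat h_{<l}|\le C/n$.
\end{proof}

\subsection{The estimator of $\theta$}

Given $n$ observations and a trial value $\vartheta$, proceed as follows.
\begin{enumerate}
\item Compute $K$ independent copies of $\widehat h$ from Lemma \ref{first},
with $\lfloor\eta n\rfloor$ in place of $n$. This uses at most $C\eta n$
observations.
\item Let $T_n(\vartheta)$ be the average of
$\phi^\sharp(Z_i,\vartheta,\widehat h)$ over the other observations.
\item Put $\vartheta^+=\vartheta-T_n(\vartheta)$.
\end{enumerate}

\begin{lemma}\label{step}
For $|c|=1$ and $n\ge n_*(\eta)$,
\[
E_P\{c'(\vartheta^+-\theta)\}^2\le
C\eta^2|\vartheta-\theta|^2+(c'\Sigma c+C\eta)/n.
\]
\end{lemma}

\begin{proof}
For $l>L_1$ put $h^*_{l,\vartheta}=h_l$; these functions do not enter $\phi$.
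Lemma \ref{jack} gives
$ET_n(\vartheta)=E_P\phi(Z,\vartheta,h^*_\vartheta)+o(n^{-1/2})$.

First let $\vartheta=\theta$. Put $y=h^*_\theta(W)$ and, for a component of
$\phi$, consider
\[
\Psi(u)=\sum_ja_j(\X j,u;\theta,y)'g_j(Z,\theta,y+u).
\]
At $u=h(W)-y$, the instrument $a_j$ is a function of $\X j$, so
$E_P\Psi(u)=0$. By (\ref{E}), the Taylor expansion of $\Psi(u)-\Psi(0)$ contains
only orders $\alpha\notin\A_0$, and these have
$\alpha\cdot\bar\gamma\ge\gamma^+$. Lemma \ref{first}(a) therefore gives
\[
E_P\phi(Z,\theta,h^*_\theta)=O\big((\eta n)^{-(1-\tau)\gamma^+}\big)=o(n^{-1/2}).
\]

For general $\vartheta$, differentiate along the segment from
$(\theta,h^*_\theta)$ to $(\vartheta,h^*_\vartheta)$. It has length
$O(|\vartheta-\theta|)$ and stays within $C\eta$ of the origin. Replacing the
derivatives by their values at the origin, and $P$ by $P_0$, costs
$C\eta|\vartheta-\theta|$. By (\ref{norm}),
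\[
|ET_n(\vartheta)-(\vartheta-\theta)|\le C\eta|\vartheta-\theta|+o(n^{-1/2}).
\]

We turn to the variance. W.h.p., $|\phi^\sharp-\phi(z,0,0)|\le C\eta A(z)$ for
all $z$. So the conditional variance of $c'T_n$ given the first steps has
expectation at most $(c'\Sigma c+C\eta)/n$. Let $G$ be the conditional mean of
$c'T_n$. The same replacement of derivatives, and the second equality in
(\ref{norm}), show that w.h.p.
\[
|\Delta_iG|\le C\eta\sum_lE_0\big[A\,|\Delta_i\widehat h_l|\big],
\]
where $\widehat h$ is the copy that uses observation $i$ and is held fixed in
$E_0$. By the Cauchy--Schwarz inequality and Lemma \ref{first}(c), w.h.p.
\[
\sum_i|\Delta_iG|^2\le\frac{C\eta^2}{\eta n}\sum_l
E_0\Big[A^2\sum_i|\Delta_i\widehat h_l|\Big]\le\frac{C\eta}n.
\]
Since $G$ is bounded, the Efron--Stein inequality gives $\Var\,G\le C\eta/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}(ii)]
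Split the sample into batches of sizes $n_i=\lfloor(1-\eta)\eta^in\rfloor$,
$i=0,\dots,N$, where $N$ is the last index with $n_N\ge n_*(\eta)$. Start from
$\vartheta=0$ and apply the update to batches $N,N-1,\dots,0$ in turn. After
each update except the last, project on the ball $|\vartheta|\le\eta$. Call the
successive values $\vartheta_N,\dots,\vartheta_0=\widehat\theta$.

By Lemma \ref{step}, the numbers $x_i=n_iE|\vartheta_i-\theta|^2$ satisfy
$x_i\le C\eta x_{i+1}+C$. Also $x_N$ is bounded in $n$, and $N\to\infty$. For
$C\eta\le1/2$ it follows that $x_1\le2C+o(1)$. One more application of Lemma
\ref{step} gives
\[
\limsup_n\ \sup_{\mathcal P_\eta}\ nE_P\{c'(\widehat\theta-\theta)\}^2
\le c'\Sigma c+C\eta.
\]
Let $\eta\to0$, then $\Sigma\to(I^*)^{-1}$, and combine with part (i).
\end{proof}

\section{Applications}\label{appl}

In this section R holds, no $\alpha\cdot\gamma$ equals $1/2$, and we return to
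uncentred parameters.

\subsection{Seemingly unrelated nonparametric regressions}

Let $W$ be the union of $W_1$ and $W_2$, neither of which contains the other,
and let $\varepsilon_l=Y_l-h_l(W_l)$. The covariance between the two equations
is the parameter $\theta$ in
\[
E[\varepsilon_1\mid\X1]=0,\qquad E[\varepsilon_2\mid\X2]=0,\qquad
E[\varepsilon_1\varepsilon_2-\theta]=0.
\]
Assume that the second moment matrix of
$(1,\varepsilon_1,\varepsilon_2,\varepsilon_1\varepsilon_2)$ given $W$ has a
bounded inverse, so that T holds. The smoothness needed for root-$n$ estimation
depends on the conditioning variables as follows.
\begin{center}
\begin{tabular}{ccl}
$\X1$&$\X2$&the minimax variance is finite if and only if\\\hline
$W_1$&$W_2$&$\gamma_1>1/2$ and $\gamma_2>1/2$\\
$W_1$&$W$&$\gamma_2>1/2$\\
$W$&$W$&$\gamma_1+\gamma_2>1/2$
\end{tabular}
\end{center}
To see this, note that $a_3$ is a constant, and that positive information
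requires $a_3\ne0$. Equation (\ref{E}) for $e_1$ reads
\[
-a_{1,0}+a_{1,e_1}\varepsilon_1+(a_{2,e_1}-a_3)\varepsilon_2=0.
\]
It forces $a_{1,0}=0$ and $a_{2,e_1}=a_3$, and the latter requires $1\in B_2$.
The equation for $e_2$ is symmetric. The part of the equation for $e_1+e_2$ that
is free of the errors is $a_3-a_{1,e_2}-a_{2,e_1}=-a_3$, so that equation forces
$a_3=0$. The stated conditions are therefore necessary.

Under these conditions, take
$a_l(u)=a_{l,0}+a_3u_{3-l}\mathbf 1\{\gamma_{3-l}<1/2\}$ for $l=1,2$, with
$a_{l,0}=0$ if $\gamma_l<1/2$. This solves (\ref{E}) at every $(\theta,y)$. Both
functions have first steps, so SP holds. If $\gamma_l>1/2$, then $a_{l,0}$ is
unrestricted in $\N(\A_0)$; so $h_l$ is not hidden, and (\ref{O}) can be met. If
$\gamma_l<1/2$, then (\ref{O}) for $l$ follows from (\ref{E}). Thus $I^*>0$. In
the third row, when both $\gamma_l<1/2$, the minimax variance is exactly
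$\Var_0(\varepsilon_1\varepsilon_2)$.

\subsection{Instrumental variables and contagion}

Let $W_1$ and $W_2$ be disjoint, let $V=(Y_1,Y_2,Y_3,D,U)$, and consider
\begin{align*}
E[Y_1-h_1(W_1)\mid W_1]&=0,\\
E[Y_2-h_1(W_1)-h_2(W_2)\mid W_2]&=0,\\
E[Y_3-\theta D-h_2(W_2)\mid U]&=0.
\end{align*}
Assume that $\Var_0(Y_1,Y_2,Y_3\mid W,D,U)$ has a bounded inverse, that
$E_0D\ne0$, and that $\gamma_2>1/2$. If $\gamma_1>1/2$, the classical bound is
attained, by Proposition \ref{suff}(a).

Now let $\gamma_1<1/2$, and use Proposition \ref{suff}(b). Eliminating $h_1$
requires $a_1(W_1)+a_2(W_2)=0$, so both instruments are constant. Then $h_2$ is
hidden, and its elimination requires $a_2+a_3(U)=0$. One moment survives, and
the minimax variance is
\[
\Var_0(Y_1-Y_2+Y_3-\theta_0D)\big/(E_0D)^2.
\]
The instrument $U$ has become useless, however strong it is and however smooth
$h_2$ is. The cause is the roughness of a function that does not appear in the
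equation for $\theta$.

In the third equation alone, $h_2$ is hidden from the start, and the minimax
variance is infinite at every smoothness. This is a failure of uniformity of the
kind studied by Dufour (1997) and Canay, Santos and Shaikh (2013). It does not
contradict pointwise results obtained under further conditions on the
conditional expectation operator.

\subsection{Regression with missing regressors}

Let $\varepsilon=Y-m(X,U,\theta)$ and $E[\varepsilon\mid X,U]=0$. The vector
$W=(Y,U)$, of dimension $d_1$, is always observed, while $X$ is observed only
when $\delta=1$. Suppose that $P(\delta=1\mid W,X)=\pi(W)$, that $h=1/\pi$ is
unknown with smoothness $s_1$, and that $\pi_0$ is bounded away from $0$ and
$1$. Following Hristache and Patilea (2011), we use the system
\[
E[\delta h(W)\varepsilon\mid X,U]=0,\qquad E[\delta h(W)-1\mid W]=0.
\]
Theorem \ref{thm} transfers to the observed data. Our estimator uses $X$ only
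when $\delta=1$. For the lower bound, take any law satisfying the system and
redefine the law of $X$ given $(W,\delta=0)$ to be its law given
$(W,\delta=1)$. This restores missingness at random and the regression
equation, leaves the observed data unchanged, and multiplies $\eta$ by at most a
constant.

Assumption T holds with $b_2=-(1-\delta)/(1-\pi_0)$ and
\[
b_1=\varepsilon\Big\{\delta+(1-\delta)\frac{\pi_0(h-1)}{1-\pi_0}\Big\}
\Big/E_0[\pi_0h\varepsilon^2\mid X,U].
\]
The moment $g_2/\pi_0$ is a first step. Condition (\ref{O}) reads
$a_2=-E_0[a_1\varepsilon\mid W]$, which is also the choice of $a_2$ that
minimizes the variance for given $a_1$. So if $s_1>d_1/2$, then $I^*$ is the
information of Robins, Rotnitzky and Zhao (1994) for known $\pi$. When it is
nonsingular, their bound is attained with no other smoothness.

If $s_1<d_1/2$, equation (\ref{E}) of order one is
\[
\delta(a_1\varepsilon+a_2)+a_{2,1}(\delta/\pi_0-1)=0.
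\]
Taking $\delta=0$ gives $a_{2,1}=0$, and hence
$a_1(X,U)\{Y-m(X,U,\theta_0)\}=-a_2(Y,U)$. Comparing two values of $Y$ shows
that $a_1$ does not depend on $X$, and then neither does $a_1m$. If
$\Var_0\{m(X,U,\theta_0)\mid U\}>0$ a.s., it follows that $a=0$ and $I^*=0$. No
component of $\theta$ can then be estimated at the root-$n$ rate uniformly on a
neighbourhood. In this case, not knowing the selection probability costs nothing
above smoothness $d_1/2$, and costs the parametric rate below it.

\section{Appendix}

\subsection{Additional proofs}

\begin{proof}[Proof of Lemma \ref{dual}]
By T, $a_j=E_0[b_j\,a'g\mid\X j]$, which gives $\|a\|\le C\|a'g\|$. For
$\psi\in L^2(P_0)$ define
\[
a_j^\psi(\X j,u)=E_0[\psi\,b_j(Z,0,u_{B_j})\mid\X j].
\]
The adjoints of our operators are
\[
S_0^*\psi=\psi-\sum_ja_j^\psi(\X j,0)'g_j,\qquad
S_\alpha^*\psi=-[u^\alpha]\sum_ja_j^\psi(\X j,u)'g_j(Z,0,u).
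\]
If these vanish for all $\alpha\in\A$, the Taylor polynomials of the $a_j^\psi$
solve (\ref{E}). So $\psi=a'g$ with $a\in\N(\A)$.

Conversely, let $\psi=a'g$ with $a\in\N(\A)$. Then $\psi$ and
$\sum_ia_i(\X i,u)'g_i(Z,0,u)$ have the same Taylor coefficients on $\A$. Set
$u=u_{B_j}$, multiply by $b_j(Z,0,u_{B_j})$ and condition on $\X j$. By T,
$a_j^\psi$ and $a_j$ have the same coefficients on $\A$, and so the adjoints
vanish.

Thus $\{a'g:a\in\N(\A)\}$ is the orthogonal complement of the ranges of the
$S_\alpha$, $\alpha\in\A$. In addition,
\[
E_0[a'g\,S(\dot\theta,\dot h)]=-E_0[a'\partial_\theta g]\dot\theta
-\sum_lE_0[a'\partial_lg\,\dot h_l].
\]
So (\ref{O}) says that $a'g$ is orthogonal to all $S(0,\dot h)$. Both spaces are
therefore closed, and (\ref{info}) is the squared norm of the projection of
$S(\dot\theta,0)$ on $\{a'g:a\in\M(\A)\}$. This is the stated infimum, because
smooth functions are dense.
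\end{proof}

\begin{proof}[Proof of Lemma \ref{avg}]
There is $\sigma>0$ such that any two of the numbers $k_l,\xi_{l\alpha}$ differ
by a factor of at least $n^\sigma$. By R we may absorb the density of $P_0$ into
$G$. It then suffices to consider the Lebesgue integral over the coordinates of
$w$ outside $X$, with all other variables fixed.

For the $W_l$ not contained in $X$, write
$\Omega_{l\alpha}=\varphi_le^{\ii\omega_{l\alpha}}$ and expand
$G=\sum_\nu G_\nu e^{\ii\nu\cdot\omega}$. The term $\nu=0$ gives
$\mathbb E_XG$. The coefficients and their derivatives decay faster than any
power of $|\nu|$, so the terms with $|\nu|>n^{\sigma/2}$ are negligible. If
$\nu_{l\alpha}\ne0$, then $G_\nu$ vanishes wherever $\varphi_l$ does.

Fix a remaining $\nu\ne0$ and substitute
$\omega_{l\alpha}=\lambda_{l\alpha Q}+\xi_{l\alpha}\mathbf 1'w_l$. Let
$\xi=\xi_{l\alpha}$ be the largest frequency with $\nu_{l\alpha}\ne0$. Choose a
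coordinate $x$ of $w_l$ outside $X$, and integrate in $x$ first.

The coefficient $G_\nu$ may depend on factors $\chi(k_{l'}x)$ with
$k_{l'}>\xi$. For such $l'$ all $\nu_{l'\alpha'}$ vanish, because
$\xi_{l'\alpha'}>k_{l'}$. Expand $G_\nu$ in a Fourier series in these periodic
variables $k_{l'}x$, and again discard the indices larger than $n^{\sigma/2}$.
We are left with polynomially many integrals of the form
\[
\int_0^1F(x)\,e^{\ii\varpi x}\,dx.
\]
Here $\varpi$ is a combination of the separated frequencies with coefficients
$O(n^{\sigma/2})$. The largest frequency present is at least $\xi$, and its
coefficient has modulus at least one. So $|\varpi|\ge\xi/2$ for large $n$.

The amplitude $F$ contains the piecewise constant factor
$e^{\ii\nu\cdot\lambda}$. It vanishes near every jump of that factor and near
the endpoints, because the corresponding $\varphi_{l'}$ does. Hence $F$ is
smooth and compactly supported in $(0,1)$. Its remaining fast variables have
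$k_{l'}\le\xi n^{-\sigma}$, so $|F^{(m)}|\le C_m(\xi n^{-\sigma})^m$.
Integrating by parts $m$ times bounds the integral by $C_mn^{-m\sigma}$, and $m$
is arbitrary.
\end{proof}

\subsection{The spanning assumption}

\begin{proof}[Proof of Proposition \ref{suff}]
(a) Here $\A_0=\{0\}$, so every instrument is feasible: take it constant in
$(\theta,y)$. No $h_l$ is hidden, because the instruments
$a_j=m_{lj}\cos(N\mathbf 1'W_l)$ violate (\ref{hidden}) with $f=1$. Thus
$\A^*=\{0\}$.

(b) Equation (\ref{E}) for $e_l$ is
$a'\partial_lg=-\sum_ja_{j,e_l}'g_j$. The left side is a function of
$(\X1,\dots,\X J,\partial_yg)$. Taking conditional variances gives
$a_{j,e_l}=0$, and so $a'\partial_lg=0$. Conversely, suppose this holds whenever
$e_l\in\A$. As $g$ is affine, $a'g(Z,\theta,y)$ is then free of all these $y_l$.
So $a$ itself, taken constant in $(u,\theta,y)$, solves (\ref{E}) everywhere.
For $\A=\A^*$ it is feasible.

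(c) The map $(\theta,y)\mapsto\Lambda_{\theta,y}$ is $C^\infty$ in operator
norm. The projection on its kernel is the integral of the resolvent of
$\Lambda_{\theta,y}^*\Lambda_{\theta,y}$ around a fixed small circle, so it is
$C^\infty$ too. Applied to a solution of (\ref{E}) at the origin, this
projection yields a family of solutions that is $C^\infty$ with values in $L^2$.
The Sobolev embedding in $(\theta,y)$ and Fubini's theorem give a version that
is $C^\infty$ pointwise, with square integrable envelopes. Since every $B_j$ is
$\{1,\dots,L\}$, the dependence on $y$ is unrestricted. So every element of
$\N(\A_0)$ is feasible.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ackerberg, D., Chen, X., Hahn, J. and Liao, Z. (2014). Asymptotic efficiency of
semiparametric two-step GMM. \emph{Rev. Econ. Stud.} 81.

Ai, C. and Chen, X. (2003). Efficient estimation of models with conditional
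moment restrictions containing unknown functions. \emph{Econometrica} 71.

Ai, C. and Chen, X. (2012). The semiparametric efficiency bound for models of
sequential moment restrictions containing unknown functions.
\emph{J. Econometrics} 170.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under
rough random design. arXiv:2607.13170.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80.

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order
Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in
likelihood models. arXiv:2609.31561.

Canay, I., Santos, A. and Shaikh, A. (2013). On the testability of
identification in some nonparametric models with endogeneity.
\emph{Econometrica} 81.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional
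moment restrictions. \emph{J. Econometrics} 34.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression.
\emph{Econometrica} 60.

Chen, X. and Santos, A. (2018). Overidentification in regular models.
\emph{Econometrica} 86.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with
applications to structural and dynamic models. \emph{Econometrica} 65.

Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of
second-order orthogonality. arXiv:2611.25702.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality:
a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Hristache, M. and Patilea, V. (2011). Semiparametric efficiency bounds for
seemingly unrelated conditional moment restrictions. arXiv:1111.6428.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024).
Minimax rates for heterogeneous causal effect estimation.
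\emph{Ann. Statist.} 52.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning:
power and limitations. \emph{Proc. ICML}.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates
for semiparametric estimation. arXiv:1801.09138.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and
semiparametric models. \emph{Ann. Statist.} 18.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate
(CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression
coefficients when some regressors are not always observed.
\emph{J. Amer. Statist. Assoc.} 89.

Robins, J. M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009).
Semiparametric minimax rates. \emph{Electron. J. Stat.} 3.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in
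estimation. \emph{J. Amer. Statist. Assoc.} 66.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance
in nonparametric regression with random design. \emph{Ann. Statist.} 48.

Steele, J. M. (1986). An Efron--Stein inequality for nonsymmetric statistics.
\emph{Ann. Statist.} 14.
\par}

\end{document}
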